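# Finite-time blow-up and a sharp solvability condition for (Neumann) boundary control of Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Neumann boundary control of the viscous Burgers equation on $(0,1)$ has been studied on the premise that every force in $L^2(0,T;(H^1)^*)$ yields a weak solution on the whole horizon. We show that this premise is false. With zero controls, an arbitrarily small time-independent force makes the solution starting from rest blow up in finite time. For every Banach space $X$ continuously embedded in $(H^1)^*$, we give an Osgood-type condition that is necessary and sufficient for global solvability with all forces in $L^2(0,T;X)$ and all square-integrable controls and initial states. For $X=(H^s)^*$, $0\le s\le1$, it reads $s\le1/2$. In the explicit example, we find the sharp asymptotics of the control energy needed to prevent blow-up from a large constant state, and show that the infimum is not attained. Finally, for a family of tracking costs with growth exponent $0<q\le2$ and a quadratic control penalty, optimal controls exist for all feasible data exactly when $q\ge1$.

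**Keywords:** Burgers equation, Neumann boundary control, blow-up, Osgood condition, existence of optimal control, Cole–Hopf transformation.

## 1 Introduction

The viscous Burgers equation is a standard test problem in flow control, partly because its solutions are expected to exist for all time. Under homogeneous Dirichlet conditions, this follows from the energy identity. Under Neumann conditions, that identity contains cubic boundary terms of no definite sign, and the question is more delicate.

Ly, Mease and Titi in [9] and Byrnes, Gilliam and Shubov in [1] study the global dynamics of the equation under feedback control. Cao and Titi in [2] prove convergence to a constant for the unforced homogeneous Neumann problem. Optimality conditions for Robin boundary control are derived by Volkwein in [14], and adjoint methods for Neumann control by Noack and Walther in [10]. Sun in [12] presents maximum principles for Neumann control with general costs, for both fixed and free horizons. He assumes that an optimal control exists, and he quotes from the thesis [13] that the state equation has a global weak solution for every force in $L^2(0,T;(H^1)^*)$. Blow-up is known when a superlinear term is added, either in the boundary condition (Levine [7]) or in the equation (Rault [11]). Larios and Titi in [6] give further examples in which boundary conditions decide whether singularities form. We know of no earlier example of blow-up for the viscous Burgers equation on an interval with prescribed force and Neumann data in the above classes.

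This paper determines how far the setting of [12] can be taken. Firstly, we disprove the quoted existence statement. We have not consulted [13], so the counterexample concerns the statement as given in [12]. Secondly, we replace it by a necessary and sufficient condition on the space of forces. Thirdly, we prove a sharp lower bound for the control energy in the counterexample, and we find the growth of a tracking cost that guarantees an optimal control.

The main tool is a scalar law. A solution that starts from a large constant has a level $m(t)$ near the inflow boundary. As long as this level stays large,
$$m'\approx\langle F,\,me^{-mx}\rangle ,$$
where $F$ collects the force and the controls. The accumulated error is bounded by a numerical multiple of $\int\|F\|_{(H^1)^*}^2\,dt$, however large $m$ becomes.

The proof uses the transformation of Cole [4] and Hopf [5], and an orthogonality condition of the kind used in modulation theory [15]. The concentration caused by a strong drift is familiar from linear eigenvalue problems (Chen and Lou [3]). The idea of letting the cost exclude blow-up is due to Lions [8].

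Section 2 formulates the system and recalls its local theory. Section 3 derives the scalar law, and Section 4 the solvability condition. Section 5 contains the explicit example and two optimal control problems. Section 6 is a remark on bounded control sets, and Section 7 concludes.

## 2 The (Neumann) boundary control system

Let $T>0$, $Q_T=(0,T)\times(0,1)$, $H=L^2(0,1)$ and $V=H^1(0,1)$. The norms of $H$ and $V^*$ are written $\|\cdot\|$ and $\|\cdot\|_*$, and $\|\varphi\|_V^2=\|\varphi\|^2+\|\varphi'\|^2$. Set
$$W(t_0,t_1)=\{y\in L^2(t_0,t_1;V)\mid y_t\in L^2(t_0,t_1;V^*)\}.$$
Here $V^*$ is the dual of the Sobolev space, as in the weak formulation of [12]. The identification with BMO mentioned there applies to the Hardy space of the same name.

The change of variables $y(t,x)=\nu\tilde y(\nu t,x)$ reduces any viscosity $\nu>0$ to one. We therefore consider
$$
\begin{aligned}
&y_t-y_{xx}+yy_x=f\in L^2(0,T;V^*),\\
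&y_x(t,0)=\alpha(t),\quad y_x(t,1)=\beta(t),\qquad y(0)=y_0\in H,
\end{aligned}\tag{1}
$$
with $\alpha,\beta\in L^2(0,T)$. Put $F=f-\alpha\delta_0+\beta\delta_1$. As in [12], a solution is a function of class $W$ such that, for almost every $t$ and all $\varphi\in V$,
$$
\langle\mathcal N(y),\varphi\rangle:=\langle y_t,\varphi\rangle+\int_0^1(y_x\varphi'+yy_x\varphi)\,dx=\langle F,\varphi\rangle .\tag{2}
$$
It is *global* if it belongs to $W(0,T)$. A control pair $(\alpha,\beta)$ is *feasible* if its solution is global. We often use
$$
\|\varphi\|_\infty^2\le3\|\varphi\|\,\|\varphi\|_V,\qquad\|\varphi\|_V^2\le3\|\varphi'\|^2+2\varphi(0)^2.\tag{3}
$$
The following facts are standard.

**Theorem 1 (local theory).**

(a) *There is a unique maximal solution. Either it is global, or $\|y(t)\|\to\infty$ as $t\uparrow T^*$ for some $T^*\le T$. Bounds on $\sup_t\|y(t)\|$ and $\|F\|_{L^2(V^*)}$ give a bound in $W(0,T)$.*

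(b) *The feasible controls form an open subset of $L^2(0,T)^2$.*

(c) *If $u,v\in W(t_0,t_1)$, $u(t_0)\le v(t_0)$, and $\mathcal N(u)\le\mathcal N(v)$ on nonnegative test functions, then $u\le v$.*

*Proof.* On an interval of length $\tau\le1$, let $\mathcal Y=C(H)\cap L^2(V)$. The Neumann heat equation maps initial data in $H$ and sources in $L^2(V^*)+L^1(H)$ boundedly into $\mathcal Y$. By (3),
$$\|uv_x\|_{L^1(H)}\le\tau^{1/4}\|u\|_{L^4(L^\infty)}\|v\|_{L^2(V)}\le C\tau^{1/4}\|u\|_{\mathcal Y}\|v\|_{\mathcal Y}.$$
A contraction argument gives a solution, Lipschitz in the data, for a time depending only on bounds for the data. It is of class $W$ because $\|yy_x\|_*\le C\|y\|\|y_x\|$. Iteration gives (a) and (b).

For (c), which also gives uniqueness, test the difference with $d=(u-v)_+$. The nonlinear terms are bounded by $C(\|u\|_V+\|v\|_V)\|d\|_V\|d\|$, and Gronwall's lemma gives $d=0$. □

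For $\lambda\neq0$, define the probability density
$$
\rho_\lambda(x)=\frac{\lambda e^{-\lambda x}}{1-e^{-\lambda}}.
$$
Then $\rho_{-\lambda}(x)=\rho_\lambda(1-x)$. For $\lambda\ge1$,
$$
\rho_\lambda(0)=\lambda+\rho_\lambda(1),\quad0<\rho_\lambda(1)\le1,\quad\|\rho_\lambda\|_V\le C\lambda^{3/2},\quad\|\partial_\lambda\rho_\lambda\|_V\le C\lambda^{1/2}.\tag{4}
$$

## 3 The boundary law

In this section, $y\in W(t_0,t_1)$ solves (2), $y(t_0)$ is a constant function, and $A\ge\int_{t_0}^{t_1}\|F\|_*^2\,dt$. The letter $C$ denotes numerical constants. Integrals without limits are over $x\in(0,1)$, and $y(0),y(1)$ denote boundary values at time $t$.

### 3.1 The transformed equation

Define
$$
\phi=\exp\Big(-\frac12\int_0^xy\Big),\qquad m(t)=\frac{\int y\phi^2}{\int\phi^2},\qquad\psi=(y-m)\phi .
$$
We call $m$ the *level* of $y$. We have $m(t_0)=y(t_0)$, $\psi(t_0)=0$, and
$$
\int\phi\psi=0,\qquad\phi_x=-\tfrac12(m\phi+\psi),\qquad m\|\phi\|^2=1-\phi(1)^2.\tag{5}
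$$
Write $b=y(0)=m+\psi(0)$. Define $g(t)\in H$ by $\int gw=\langle F,\int_x^1w\rangle$ for $w\in H$, so that $\|g\|\le\sqrt2\|F\|_*$. Testing (2) with $\int_x^1w$ gives
$$\partial_t\int_0^xy=y_x-\tfrac12(y^2-b^2)+g .$$
By (3), the right side belongs to $L^2(H)$. Hence $\phi\in H^1(H)\cap C(V)$, $m\in H^1(t_0,t_1)$ and $\psi\in W(t_0,t_1)$. Moreover,
$$
\phi_t=\big(\tfrac14y^2-\tfrac12y_x-\tfrac14b^2-\tfrac12g\big)\phi=\phi_{xx}-\tfrac14b^2\phi-\tfrac12g\phi .\tag{6}
$$
Testing (2) with $\phi\varphi$ and using (6), we get
$$
\begin{aligned}
\langle\psi_t,\varphi\rangle={}&-\int y_x\phi\varphi'-\frac12\int yy_x\phi\varphi+\langle F,\phi\varphi\rangle-m'\int\phi\varphi\\
&+\int\big(\tfrac14y^2-\tfrac12y_x-\tfrac14b^2-\tfrac12g\big)\psi\varphi .
\end{aligned}
$$
Substitute $y_x\phi=\psi_x+\frac12y\psi$ in the first two integrals. The terms with $y^2$ cancel, and the remaining terms containing $y$ or $y_x$ add up to $-\frac12\int(y\psi\varphi)_x$. With $\varphi=\psi$ and $E=\|\psi\|^2$, we obtain
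$$
\tfrac12E'+\|\psi_x\|^2+\tfrac14b^2E-\tfrac12b\psi(0)^2+\tfrac12y(1)\psi(1)^2=\langle F,\phi\psi\rangle-\frac12\int g\psi^2.\tag{7}
$$

Since $(\phi^2)_x=-y\phi^2$, equation (2) also gives $\langle y_t,\phi^2\rangle=\langle F,\phi^2\rangle$. Differentiating $\int(y-m)\phi^2=0$ therefore yields
$$m'\|\phi\|^2=\langle F,\phi^2\rangle+2\int\psi\phi_t .$$
By (5), $\phi_{xx}=-\frac12\psi_x+\frac m4\psi+\frac{m^2}4\phi$. Using (5) and (6), we arrive at
$$
\big(1-\phi(1)^2\big)m'=m\langle F,\phi^2\rangle-m\int\psi\psi_x+\frac{m^2}2E-m\int g\phi\psi .\tag{8}
$$

### 3.2 The energy estimate

Let $\delta\in(0,1/4)$ and $K\ge\delta^{-2}$ be numerical constants, to be fixed below. Assume that
$$m\ge k:=K(1+A)\quad\text{on }[t_0,t_1].$$
Put
$$
D^2=\|\psi_x\|^2+m^2E,\qquad\zeta=(k-y)_+,\qquad Z=\|\zeta\|^2,\qquad G=\|\zeta\|_V .
$$
Both $E$ and $Z$ vanish at $t_0$. We work on an initial interval on which
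$$
E+Z\le\delta^2k .\tag{9}
$$
There $\sqrt E\le\min\{\delta\sqrt m,\,D/m\}$, and (3) gives
$$
\|\psi\|_\infty^2\le3\sqrt E\,D\le3D^2/m,\qquad|\psi(0)|^3+m|\psi(0)|E\le C\delta D^2.\tag{10}
$$
Let $\eta=e^{-mx/2}$ and $\chi=\phi-\eta$. By (5), $\chi_x+\frac m2\chi=-\frac12\psi$ and $\chi(0)=0$. Young's convolution inequality gives
$$
\|\chi\|\le\sqrt E/m,\qquad\|\chi\|_\infty\le\tfrac12\sqrt{E/m},\qquad\|\chi_x\|\le\sqrt E .\tag{11}
$$
In particular, $\|\phi\|_\infty\le2$ and $\|\phi_x\|\le C\sqrt m$. Thus $\|\phi\psi\|_V\le CD$, and the right side of (7) is at most $C\|F\|_*D$.

The orthogonality in (5) controls the inflow term. Integration by parts gives
$$
\psi(0)=-\int\psi_x\eta+\psi(1)\eta(1)-\frac m2\int\psi\chi .
$$
Here $\|\eta\|\le m^{-1/2}$ and $\eta(1)\le m^{-1/2}\le\delta$. The last term is at most $E/2\le\delta m^{-1/2}D$ in modulus. Consequently,
$$m\psi(0)^2\le\|\psi_x\|^2+C\delta D^2 .$$

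At the other end,
$$y(1)_-=(\zeta(1)-k)_+\le\zeta(1)^2/(4k).$$
So (3), (9) and (10) give $y(1)_-\psi(1)^2\le C\delta^2GD$. We insert these bounds and $b=m+\psi(0)$ in (7), and find
$$
\tfrac12E'+\big(\tfrac14-C\delta\big)D^2\le C\|F\|_*D+C\delta^2GD .\tag{12}
$$

Next, test (2) with $-\zeta$:
$$
\tfrac12Z'+\|\zeta_x\|^2+\big[\tfrac k2\zeta^2-\tfrac13\zeta^3\big]_{x=0}^{x=1}=-\langle F,\zeta\rangle .
$$
Since $k\le m$, we have $\zeta(0)\le|\psi(0)|$. Hence $k\zeta(0)^2\le3D^2$ and $G^2\le3\|\zeta_x\|^2+6D^2$. At $x=1$,
$$\tfrac13\zeta^3-\tfrac k2\zeta^2\le\zeta^4/(18k)\le\tfrac12\delta^2G^2 .$$
It follows that
$$
\tfrac12Z'+\big(\tfrac13-\tfrac12\delta^2\big)G^2\le\tfrac72D^2+\|F\|_*G .\tag{13}
$$

Add $1/28$ times (13) to (12), fix $\delta$ small, and integrate. For a numerical constant $C_1$,
$$
E(t)+Z(t)+\int_{t_0}^t(D^2+G^2)\,dt'\le C_1A .\tag{14}
$$
If $K\ge\delta^{-2}(1+C_1)$, then (14) strictly improves (9). By continuity, both hold on all of $[t_0,t_1]$.

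### 3.3 The equation for the level

The last three terms of (8) are bounded by $C(D^2+\|F\|_*^2)$. Since $\phi^2-\eta^2=\chi(2\eta+\chi)$, estimate (11) gives
$$
m\|\phi^2-\eta^2\|_V\le CD,\qquad|\phi(1)^2-e^{-m}|\le Cm^{-3/2}D,\qquad\phi(1)\le\tfrac12 .
$$
Also $m\eta^2=(1-e^{-m})\rho_m$ and $\|\rho_m\|_V\le Cm^{3/2}$. Therefore
$$
|m'-\langle F,\rho_m\rangle|\le C\big(D^2+\|F\|_*^2\big),
$$
and the time integral of the right side is at most $CA$.

It remains to bound $y$ by its level. Fix $t$, let $\bar m=\max_{[t_0,t]}m$, and test (2) on $[t_0,t]$ with $\xi=(y-\bar m)_+$. The boundary term at $x=1$ has the favourable sign. If $\xi(0)>0$, then $\bar m<m+\psi(0)$ and $\xi(0)\le\psi(0)$. Thus, by (10),
$$
\tfrac12\tfrac{d}{dt}\|\xi\|^2+\|\xi_x\|^2\le\tfrac{\bar m}2\xi(0)^2+\tfrac13\xi(0)^3+\|F\|_*\|\xi\|_V\le CD^2+\|F\|_*\|\xi\|_V .
$$
By (3), $\|\xi\|_V^2\le3\|\xi_x\|^2+6D^2$, so (14) gives $\|\xi(t)\|^2\le CA$. Since $|y|\le\bar m+\xi+\zeta$, we get $\|y(t)\|\le\bar m+C\sqrt A$. Enlarging $K$ once more, we have proved the following law.

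**Theorem 2.** *There is a numerical constant $K\ge1$ with the following property. Let $y\in W(t_0,t_1)$ solve (2) with $y(t_0)$ constant, and let $A\ge\int_{t_0}^{t_1}\|F\|_*^2\,dt$. If the level satisfies $m\ge K(1+A)$ on $[t_0,t_1]$, then*
$$
m'=\langle F,\rho_m\rangle+r,\qquad\int_{t_0}^{t_1}|r|\,dt\le KA,\qquad\|y(t)\|\le2\max_{[t_0,t]}m .\tag{15}
$$

In particular, such a solution cannot blow up while $m$ stays in a bounded subset of $[K(1+A),\infty)$. Conversely, the level of a global solution is continuous on $[0,T]$, and hence bounded.

## 4 Global solvability

Let $X$ be a Banach space continuously embedded in $V^*$. For $|\lambda|\ge1$, define the continuous function
$$
\omega(\lambda)=|\lambda|+\sup_{\|h\|_X\le1}|\langle h,\rho_\lambda\rangle| ,
$$
and let $\Omega(\lambda)=\int_1^\lambda d\lambda'/\omega(\lambda')$ for $\lambda\ge1$. We show that global solvability is equivalent to
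$$
\int_1^\infty\frac{d\lambda}{\omega(\lambda)}=\infty\quad\text{and}\quad\int_1^\infty\frac{d\lambda}{\omega(-\lambda)}=\infty .\tag{16}
$$
The symmetry $y(t,x)\mapsto-y(t,1-x)$ of (1) exchanges the roles of the two integrals.

### 4.1 Sufficiency

Assume (16). Let $f\in L^2(0,T;X)$, $A=\int_0^T\|F\|_*^2\,dt$ and $k=K(1+A)$. Let $y$ be the maximal solution, and choose $t_0$ such that $y(t_0)\in V$.

Let $y^+$ solve (2) with $y^+(t_0)\equiv c>\max\{k,\|y(t_0)\|_\infty\}$, and let $m$ be its level. As long as $m\ge k$, (4) and (15) give
$$
|\Omega(m(t))-\Omega(c)|\le\int_0^T\big(\|f\|_X+2|\alpha|+|\beta|\big)\,dt+KA .
$$
The right side does not depend on $c$, and $\Omega(\infty)=\infty$. So, for large $c$, the level never reaches $k$ and remains bounded. Hence $y^+$ exists up to time $T$.

By symmetry, there is a solution $y^-$ on $[t_0,T]$ with $y^-(t_0)\le y(t_0)$. Comparison gives $y^-\le y\le y^+$, so $y$ is global.

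### 4.2 Necessity

By symmetry, we may suppose that $\Omega(\infty)<\infty$. Take $\alpha\equiv-1$ and $\beta\equiv0$. Let $A$ bound $\int_0^T\|F\|_*^2\,dt$ for all forces with $\|f(t)\|_X\le1$, and put $B=KA+1$.

For each integer $j\ge1$, choose $h_j$ in the unit ball of $X$ with $\langle h_j,\rho_j\rangle\ge\omega(j)-j-1$. By (4), for large $j$ and $|\lambda-j|\le B$,
$$
\langle h_j+\delta_0,\rho_\lambda\rangle\ge\omega(\lambda)-C'\sqrt\lambda\ge\tfrac12\omega(\lambda),\tag{17}
$$
where $C'$ is independent of $j$.

Start from $y_0\equiv n$, where $n$ is a large integer with $n-B\ge K(1+A)$. Put $t_n=0$. From time $t_j$ on, use $f=h_j$ until the first time $t_{j+1}$ at which $m=j+1$. If there is no such time, keep $h_j$ up to $T$. If there are infinitely many $t_j$, put $f=0$ after their limit. This defines a force with $\|f(t)\|_X\le1$.

Suppose that the solution is global. Then $m$ is bounded, so there are finitely many stages. We claim that $m>j-B$ throughout stage $j$. Up to the first violation, Theorem 2 and (17) apply and give $m'\ge r$. Hence $m\ge j-KA>j-B$ in stage $j$, and no violation occurs.

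It follows that $m'\ge\frac12\omega(m)+r$ on $[0,T]$. Therefore
$$
\Omega(\infty)-\Omega(n)\ge\Omega(m(T))-\Omega(n)\ge\frac T2-\frac{KA}{n-B}.
$$
This is impossible for large $n$. We have obtained the following characterization.

**Theorem 3.** *Let $T>0$, and let $X$ be a Banach space continuously embedded in $V^*$. System (1) has a global solution for all $y_0\in H$, $\alpha,\beta\in L^2(0,T)$ and $f\in L^2(0,T;X)$ if and only if (16) holds. If (16) fails, blow-up occurs for a constant initial state, constant controls, and a force with $\|f(t)\|_X\le1$.*

Three examples show where the threshold lies.

(i) For $X=(H^s(0,1))^*$, $0\le s\le1$, we have $\|\rho_\lambda\|_{H^s}\asymp|\lambda|^{s+1/2}$. So (16) holds exactly when $s\le1/2$. The setting of [12] is $s=1$.

(ii) For $X=(W^{1,p}(0,1))^*$, $1\le p\le2$, we have $\omega(\lambda)\asymp|\lambda|^{2-1/p}$. So (16) holds exactly when $p=1$. This case includes forces with values in the finite measures.

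(iii) Let $X$ be spanned by $\varphi\mapsto\int_0^1|\log x|^d\varphi'\,dx$, $d>0$. For $\lambda\ge2$, we have $\omega(\lambda)\asymp\lambda\log^d\lambda$ and $\omega(-\lambda)\asymp\lambda$. So (16) holds exactly when $d\le1$.

## 5 Optimal (Neumann) boundary control problems

Fix $0<\theta<1/2$, and define $h_\theta\in V^*$ by
$$
\langle h_\theta,\varphi\rangle=\int_0^1\big(\varphi-x^{-\theta}\varphi'\big)\,dx .\tag{18}
$$
Since $\rho_\lambda'=-\lambda\rho_\lambda$, we have $\langle h_\theta,\rho_\lambda\rangle=\Gamma(1-\theta)\lambda^{1+\theta}+O(1)$ for $\lambda\ge1$.

### 5.1 The reduced equation

Let $f=\gamma(t)h_\theta$ with $\gamma\ge0$, and let $y_0\equiv c$. Keep $T$ fixed, let $c\to\infty$, and suppose that
$$
\int_0^T(\alpha^2+\beta^2+\gamma^2)\,dt=O(c^\theta).\tag{19}
$$
All the estimates below are uniform in $t$ and in data obeying a given bound (19).

Fix $\sigma\in(\theta,1/2)$ and put $\ell=c^\sigma$. For large $c$, Theorem 2 applies as long as the solution exists and $m\ge\ell/2$. Together with (4), it gives
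$$
m'=\Gamma(1-\theta)\gamma m^{1+\theta}-\alpha m+\tilde r,\qquad\int|\tilde r|\,dt=O(c^\theta).\tag{20}
$$
Set $v=m^{-\theta}\exp\big(\theta\int_0^t\tilde r/m\,dt'\big)$. The exponential factor is $1+o(1)$, because $c^\theta=o(\ell)$. Hence
$$
v=(1+o(1))m^{-\theta},\qquad v(0)=c^{-\theta},\qquad v'=\theta(\alpha v-\kappa),\tag{21}
$$
where $\kappa(t)=(1+o(1))\Gamma(1-\theta)\gamma(t)$. In this regime, $v$ is positive while the solution exists, and the solution continues while $v$ stays away from zero.

### 5.2 The least control energy

**Problem I.** Given $\varepsilon>0$, $f=\varepsilon h_\theta$ and $y_0\equiv c$, minimize
$$J=\int_0^T(\alpha^2+\beta^2)\,dt$$
over all feasible controls.

This is a special case of problem (23) in [12]. If the state equation were always globally solvable, its value would be zero. Denote the value by $\mathcal V(c)$, and put $\kappa_0=\varepsilon\Gamma(1-\theta)$.

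We first bound $\mathcal V(c)$ from below. It suffices to consider feasible controls with $J\le5\kappa_0c^\theta/\theta$. Let $\tau$ be the first time at which $m=\ell$, or $\tau=T$ if there is none. Put $v_{\max}=\max_{[0,\tau]}v$.

In the first case, $v_{\max}\ge(1+o(1))c^{-\sigma\theta}$. In the second case, integrating (21) gives
$$
0<v(T)\le c^{-\theta}+\theta\sqrt{TJ}\,v_{\max}-(1+o(1))\theta\kappa_0T .
$$
In both cases, $1/v_{\max}=O(c^{\theta/2})$. Now $\alpha v=\kappa+v'/\theta$ implies $\alpha^2\ge4\kappa(v')_+/(\theta v^2)$. Therefore
$$
J\ge\Big(\frac{4\kappa_0}\theta+o(1)\Big)\Big(\frac1{v(0)}-\frac1{v_{\max}}\Big)=\Big(\frac{4\kappa_0}\theta+o(1)\Big)c^\theta .
$$

For the upper bound, fix $\kappa_1>\kappa_0$ and take $\beta=0$. Put $\bar v=c^{-\theta}+\theta\kappa_1t$. Use $\alpha=2\kappa_1/\bar v$ until $m$ first equals $\ell$. After that, alternate two phases:

(i) use $\alpha=0$ until $m=2\ell$;

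(ii) use $\alpha=\kappa_1(3\ell)^\theta$ until $m=\ell$.

The initial stage costs at most $\int_0^\infty4\kappa_1^2\bar v^{-2}\,dt=4\kappa_1c^\theta/\theta$. The later phases cost $O(\ell^{2\theta})=o(c^\theta)$ in total. So (19) holds, and $\kappa<\kappa_1$ for large $c$.

Since $\bar v'=\theta(\alpha\bar v-\kappa_1)$, we have $v\ge\bar v$ during the initial stage. Thus the solution continues, and $m$ reaches $\ell$ before time $T$.

In phase (i), $v$ decreases at a rate of at most $\theta\kappa_1$. So $m>\ell/2$, and the length of each completed phase (i) has a positive lower bound. Phase (ii) begins with $v>(3\ell)^{-\theta}$, so $v$ increases throughout it and $m\le3\ell$. Hence there are finitely many phases, and the control is feasible. Letting $\kappa_1\downarrow\kappa_0$ gives the matching upper bound.

Finally, by Theorem 1(b), a nonzero feasible control remains feasible after multiplication by a number slightly less than one. So a positive value of Problem I is never attained. We have proved the following result.

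**Theorem 4.** *For fixed $T>0$, $\varepsilon>0$ and $0<\theta<1/2$,*
$$
\lim_{c\to\infty}\frac{\mathcal V(c)}{c^\theta}=\frac{4\varepsilon\,\Gamma(1-\theta)}{\theta}.
$$
*For all large $c$, Problem I has feasible controls but no optimal control.*

A large initial state is not needed for blow-up.

**Theorem 5.** *Let $0<\theta<1/2$ and $0<\varepsilon\le1/4$. The solution of (1) with $f=\varepsilon h_\theta$, $y_0=0$ and $\alpha=\beta=0$ blows up in $L^2(0,1)$ at a finite time.*

*Proof.* For $t\ge t_0$, let
$$u=\frac\varepsilon2(t-t_0)-\frac{\varepsilon x^{1-\theta}}{1-\theta}.$$
Then $u_x=-\varepsilon x^{-\theta}$ and $u_t+uu_x\le\varepsilon/2+2\varepsilon^2\le\varepsilon$. Hence $\mathcal N(u)\le\varepsilon h_\theta$. By comparison, every uncontrolled solution that is nonnegative at $t_0$ is at least $\varepsilon(t-t_0)/2-2\varepsilon$ afterwards.

Choose $c>0$ such that $\mathcal V(c)>0$ for $T=1$. If $y$ existed for all time, then $y(t_0)\ge c$ for some $t_0$. The uncontrolled solution that equals $c$ at $t_0$ would lie between $-2\varepsilon$ and $y$. It would therefore exist on $[t_0,t_0+1]$, contradicting $\mathcal V(c)>0$. □

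### 5.3 Tracking costs

We return to an arbitrary force $f\in L^2(0,T;V^*)$ and initial state $y_0\in H$.

**Problem II.** Let $0<q\le2$, $y^\dagger\in L^q(Q_T)$ and $\alpha^\dagger,\beta^\dagger\in L^2(0,T)$. Let $U\subset L^2(0,T)^2$ be closed and convex. Minimize
$$
J_q=\iint_{Q_T}\Big[\big(1+|y-y^\dagger|^2\big)^{q/2}-1\Big]dx\,dt+\int_0^T\big(|\alpha-\alpha^\dagger|^2+|\beta-\beta^\dagger|^2\big)\,dt
$$
over the feasible controls in $U$.

The case $q=2$ is the usual quadratic cost. The first integrand is at most $|y-y^\dagger|^q$, so every feasible control has finite cost.

**Theorem 6.**

(a) *Every global solution satisfies*
$$
\log\Big(1+\max_t\|y(t)\|\Big)\le C\Big(B+\sqrt{B\big(T+\|y\|_{L^1(Q_T)}\big)}\Big),\tag{22}
$$
*where $B=1+\|y_0\|^2+\int_0^T\|F\|_*^2\,dt$ and $C$ is numerical.*

(b) *If $1\le q\le2$ and $U$ contains a feasible control, then Problem II has an optimal control.*

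(c) *For every $0<q<1$ and $T>0$, there are data with $U=L^2(0,T)^2$ for which Problem II has feasible controls but no optimal control.*

*Proof.* (a) Let $p(t)=\max\{|y(t,0)|,|y(t,1)|\}$, which belongs to $L^4(0,T)$ by (3). Define $\mu$ by
$$
\mu'=128\mu^2s,\qquad s=(p-\mu)_+,\qquad\mu(0)=40B .
$$
Since $\mu'\le128p^3$, the function $\mu$ exists and is bounded on $[0,T]$, and then $\mu\in H^1(0,T)$.

Test (2) with $\xi=\operatorname{sgn}(y)(|y|-\mu)_+$:
$$
\tfrac12\tfrac d{dt}\|\xi\|^2+\|\xi_x\|^2+\mu'\|\xi\|_{L^1}\le\mu s^2+\tfrac23s^3+\|F\|_*\|\xi\|_V .
$$
Averaging over an end interval of length $1/(16\mu)$ gives $s\le16\mu\|\xi\|_{L^1}+\|\xi_x\|/(4\sqrt\mu)$. Multiplying by $\mu s$ and using Young's inequality, we get
$$4\mu s^2\le\mu'\|\xi\|_{L^1}+\tfrac14\|\xi_x\|^2 .$$
By (3), we also have $\frac23s^3\le\mu s^2+\mu^{-1}\|\xi\|^2\|\xi\|_V^2$ and $\|\xi\|_V^2\le3\|\xi_x\|^2+2s^2$. Hence
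$$
\tfrac12\tfrac d{dt}\|\xi\|^2+\big(\tfrac14-\mu^{-1}\|\xi\|^2\big)\|\xi\|_V^2+\mu s^2\le\|F\|_*\|\xi\|_V .
$$
As long as $\|\xi\|^2\le5B$, this yields
$$
\|\xi(t)\|^2+2\int_0^t\mu s^2\,dt'\le4B .
$$
By continuity, the bound holds on $[0,T]$. In particular, $\|y\|\le2\mu$ and $\|y\|^2\le2\mu\|y\|_{L^1}+4B$.

Put $\Lambda=\log(\mu(T)/\mu(0))=128\int_0^T\mu s\,dt$. Since $\mu\le p^2/\mu$ wherever $s>0$, the Cauchy–Schwarz inequality gives
$$
\Lambda^2\le CB\int_0^T\frac{p^2}\mu\,dt .
$$
Next, test (2) with $1-2x$, and write $I=\int_0^1(1-2x)y\,dx$. We obtain
$$
\tfrac12\big(y(t,0)^2+y(t,1)^2\big)=I'+2\big(y(t,0)-y(t,1)\big)+\|y\|^2-\langle F,1-2x\rangle .
$$
Thus $\frac14p^2\le I'+\|y\|^2+8+3\|F\|_*$. Divide by $\mu$ and integrate. Since $|I|\le2\mu$, integration by parts gives $\int_0^TI'/\mu\,dt\le4+2\Lambda$. Consequently,
$$
\Lambda^2\le CB\big(1+T+\Lambda+\|y\|_{L^1(Q_T)}\big).
$$
Together with $\|y(t)\|\le80Be^\Lambda$, this proves (22).

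(b) For $q\ge1$, the first integrand of $J_q$ is at least $|y-y^\dagger|-1$. Along a minimizing sequence, the controls are therefore bounded in $L^2$ and the states in $L^1(Q_T)$. By (22) and Theorem 1(a), the states are bounded in $W(0,T)$.

Along a subsequence, the controls converge weakly in $L^2$, and the states converge weakly in $W(0,T)$, strongly in $L^2(Q_T)$ and almost everywhere. The limit satisfies (2) and the initial condition, and its control lies in $U$. It is optimal by Fatou's lemma and weak lower semicontinuity.

(c) Choose $\theta$ with $q/(1+q)<\theta<1/2$. In Section 5.1, take $\gamma=\varepsilon(T-t)^{-\theta}$, where $\varepsilon$ is determined by
$$\theta\,\Gamma(1-\theta)\int_0^T\gamma\,dt=\tfrac12c^{-\theta}.$$
Fix $a_0>0$ such that
$$\int_0^Te^{\theta a_0t}(T-t)^{-\theta}dt>4\int_0^T(T-t)^{-\theta}dt .$$
For $0\le a\le a_0$, let $y_a$ be the solution with controls $(\alpha,\beta)=(-a,0)$, and fix $c$ large.

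By (20), $m'\ge\tilde r$, so $m\ge c/2$ as long as $y_a$ exists. Then (21) gives
$$
e^{\theta at}v(t)=c^{-\theta}-\theta\int_0^te^{\theta at'}\kappa(t')\,dt' .
$$
For $a=0$, the right side stays above $c^{-\theta}/4$, so the control is feasible. For $a=a_0$, feasibility would give $v(T)<0$, which is impossible. By Theorem 1(b), there is a smallest infeasible value $a^*\in(0,a_0]$.

For $a<a^*$, the inequality $v(T)>0$ implies $v(t)\ge c_1(T-t)^{1-\theta}$, with $c_1>0$ independent of $a$. By (15),
$$
\|y_a(t)\|\le c_2(T-t)^{-(1-\theta)/\theta},
$$
with $c_2$ independent of $a$. By comparison, $y_a$ increases to a limit $y^\dagger$ as $a\uparrow a^*$. Since $q(1-\theta)/\theta<1$, this limit belongs to $L^q(Q_T)$.

Take $(\alpha^\dagger,\beta^\dagger)=(-a^*,0)$. Dominated convergence gives $J_q(-a,0)\to0$ as $a\uparrow a^*$. Only the control $(-a^*,0)$ could have zero cost, and it is infeasible. □

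## 6 A remark

The free horizon problem in [12] allows the controls to take values in an arbitrary set $M$, for instance a finite one. In the example of Section 5.2, a bounded set $M$ cannot even change the life span to leading order.

Indeed, let $f=\varepsilon h_\theta$, $y_0\equiv c$ and $|\alpha|,|\beta|\le R$. Equation (21) gives $v\le c^{-\theta}e^{\theta Rt}$. Hence, for large $c$, the level stays above $\ell$, and $v'=-(1+o(1))\theta\kappa_0$. Every such control therefore leads to blow-up at the time
$$
T^*=\frac{1+o(1)}{\varepsilon\,\theta\,\Gamma(1-\theta)\,c^{\theta}},\qquad c\to\infty .
$$
Longer horizons admit no process at all. Likewise, for a fixed horizon and large $c$, an iteration such as the min-H method of [12] cannot carry out its first step, which is to solve the state equation for a trial control with values in $M$.

## 7 Conclusions

The Burgers equation with Neumann controls is not globally solvable for all forces in $L^2(0,T;(H^1)^*)$. Condition (16) identifies the spaces of forces for which it is, and the Sobolev threshold is $(H^{1/2})^*$. For the explicit force (18), preventing blow-up from a large constant state requires a control energy with an explicit leading term. For the tracking costs of Problem II, linear growth is the threshold for the existence of optimal controls.

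The maximum principles of [12] presuppose an optimal process, and we have not examined their validity under that hypothesis. Our examples show that the hypothesis cannot be removed, even for the cost $\int(\alpha^2+\beta^2)\,dt$.
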